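# A short proof of large-array consistency for LASSO-based direction-of-arrival estimation on a fixed grid

Claude

*Autonomous unpublished manuscript*

## Abstract

In this report we give a short proof of the theorem of (Panahi 2010) on the consistency of LASSO for Direction Of Arrival (DOA) estimation with many sensors. As in that work, the sources lie on a fixed grid, the number of snapshots is fixed, the steering vectors are asymptotically orthogonal, and the noise is spatially white and Gaussian. For suitable regularization parameters we show that, almost surely, the estimated waveforms converge and the estimated directions are eventually exact. The proof rests on one observation: replacing a single estimated waveform by the true one cannot lower the cost. The resulting inequality both bounds the error and excludes false directions. No optimality conditions, matrix inverses or eigenvalue bounds are used.

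**Keywords:** DOA, LASSO, Group LASSO, Consistency analysis, Support recovery.

## 1 INTRODUCTION

When the possible directions of a set of sources are confined to a grid, DOA estimation becomes a sparse linear regression problem. It was proposed in (Malioutov *et al.* 2005) to solve it by a version of LASSO (Tibshirani 1996) which, for several snapshots, is a group LASSO (Yuan and Lin 2006). Two consistency theorems for this method are given in (Panahi 2010). Our subject is Theorem 8 of that work, which we take as its main theorem. It states that for sources on the grid and asymptotically orthogonal steering vectors, some sequence of regularization parameters recovers the signals and the directions as the array grows. The original proof solves the stationarity equations on every possible active set, bounds these solutions uniformly, and compares their limiting costs.

Results of this type are well known in statistics, where they are proved in three main ways.

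The first is to solve the problem restricted to the true support, bound the error of that solution, and verify that it meets the optimality conditions of the full problem (Zhao and Yu 2006, Wainwright 2009). The closest statement to ours, Theorem 1 of (Bach 2008), is obtained in this way. It concerns real random regressors and convergence in probability.

The second combines the optimality conditions with a cone inequality and a restricted eigenvalue bound to control the largest error, and then thresholds the estimate (Lounici 2008, Lounici *et al.* 2009).

The third, common for nonconvex penalties, establishes a rate of convergence and then removes the false variables by a separate argument (Fan and Li 2001, Huang *et al.* 2008).

These methods cover more general regressors than ours, and they shorten when specialized to nearly orthogonal steering vectors. Even then, the first two need the optimality conditions of a nonsmooth cost, and the third needs an eigenvalue bound and two separate examinations of the cost. We examine the cost once, by expanding a square and applying the Cauchy–Schwarz and triangle inequalities.

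The ingredients have precedents. Comparing the cost at the estimate with the cost at the whole true vector is the usual "basic inequality" of LASSO theory. Comparison with an estimate whose false coordinates have been deleted is used in (Huang *et al.* 2008), and perturbation of one coordinate under a subadditive penalty in (Zhang and Zhang 2012). Bounding the largest error by separating the diagonal of the Gram matrix is as in (Lounici 2008). Our contribution is to correct exactly one waveform to its true value, so that a single inequality gives the whole theorem.

For completeness we also prove the other consistency theorem of (Panahi 2010), which concerns one snapshot at high SNR under a strict null space condition. That argument is a known one and we claim no novelty for it.

## 2 NOTATION

| Symbol | Meaning |
|---|---|
| $m,\ N,\ T$ | numbers of sensors, grid points and snapshots |
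| $\mathbf a_i$ | steering vector of grid point $i$ |
| $s_i,\ \hat s_i$ | true and estimated waveforms at grid point $i$ |
| $I$ | set of true active indexes, $\{i: s_i\neq0\}$ |
| $\lambda_m$ | regularization parameter |
| $\sigma^2$ | noise variance |

A waveform is a vector $z=(z(1),\dots,z(T))\in\mathbb C^T$. For waveforms we use the time-averaged inner product and its norm,

$$\langle z,y\rangle=\frac1T\sum_{t=1}^T\overline{z(t)}\,y(t),\qquad \|z\|=\sqrt{\langle z,z\rangle}.$$

The Euclidean norm on $\mathbb C^m$ is written $\|\cdot\|_2$. Dependence on $m$ is usually suppressed.

## 3 MODELING

In this chapter we specify the data and the estimator.

### 3.1 Data Model

Fix $N$, $T$ and the waveforms $s_1,\dots,s_N$, with $s_i=0$ at the grid points which carry no source. The array with $m$ sensors receives

$$\mathbf x(t)=\sum_{k=1}^N\mathbf a_k s_k(t)+\mathbf n(t),\qquad t=1,\dots,T. \tag{3.1}$$

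The entries of a steering vector have unit modulus, so $\|\mathbf a_k\|_2^2=m$. Each $\mathbf n(t)$ is a zero-mean, circularly symmetric Gaussian vector with covariance $\sigma^2\mathbf I$, where $\sigma\ge0$ is fixed. No independence between snapshots or between arrays is needed.

The arrays are *asymptotically orthogonal* if

$$\lim_{m\to\infty}\frac1m|\mathbf a_i^H\mathbf a_k|=0\qquad\text{for all } i\ne k. \tag{3.2}$$

This is hypothesis (6.43) of (Panahi 2010).

### 3.2 The Estimator

For $\lambda_m\ge0$, a LASSO estimate $\hat s=(\hat s_1,\dots,\hat s_N)$ is any minimizer of

$$V(z)=\frac1T\sum_{t=1}^T\Big\|\mathbf x(t)-\sum_{k=1}^N\mathbf a_kz_k(t)\Big\|_2^2+\lambda_m\sum_{k=1}^N\|z_k\|. \tag{3.3}$$

This is the normalization of equations (6.1) and (6.60) of (Panahi 2010). A minimizer exists, since $V$ is continuous and coercive for $\lambda_m>0$ and is a least squares cost for $\lambda_m=0$. The estimated directions are the grid points with $\hat s_i\ne0$.

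## 4 CONSISTENCY ANALYSIS

We first derive a deterministic inequality for a single array, and then let the number of sensors grow.

### 4.1 Correcting One Waveform

Write $d_i=\hat s_i-s_i$ for the errors and $D=\max_i\|d_i\|$ for the largest of them. The regularization, the leakage between directions and the noise are measured by

$$\tau=\frac{\lambda_m}{m},\qquad \rho=\max_i\sum_{k\ne i}\frac{|\mathbf a_i^H\mathbf a_k|}{m},\qquad w=\max_{i,t}\frac{|\mathbf a_i^H\mathbf n(t)|}{m}.$$

**Lemma 1.** *For every minimizer of (3.3) and every index $i$ with $d_i\ne0$,*

$$\|d_i\|\le\begin{cases}2(w+\rho D)+\tau, & i\in I,\\[2pt] 2(w+\rho D)-\tau, & i\notin I.\end{cases} \tag{4.1}$$

*Proof.* Let $s'$ be obtained from $\hat s$ by replacing $\hat s_i$ with $s_i$. The residual of $s'$ is

$$\mathbf r(t)=\mathbf n(t)-\sum_{k\ne i}\mathbf a_kd_k(t),$$

and that of $\hat s$ is $\mathbf r(t)-\mathbf a_id_i(t)$. By the triangle inequality, the waveform $y(t)=\mathbf a_i^H\mathbf r(t)/m$ satisfies $\|y\|\le w+\rho D$. Expanding the square in $V(\hat s)\le V(s')$ and dividing by $m$, we get

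$$\|d_i\|^2\le2\,\mathrm{Re}\langle d_i,y\rangle+\tau\big(\|s_i\|-\|\hat s_i\|\big).$$

The first term on the right is at most $2(w+\rho D)\|d_i\|$. The difference $\|s_i\|-\|\hat s_i\|$ is at most $\|d_i\|$, and it equals $-\|d_i\|$ when $s_i=0$. Dividing by $\|d_i\|$ gives (4.1). □

### 4.2 The Case of a Large Number of Sensors

**Theorem 1.** *Consider the model of Section 3.1, with arrays satisfying (3.2). Let $\lambda_m\ge0$ and $\lambda_m/m\to0$. Then almost surely, for every choice of minimizers of (3.3):*

*(a) $\hat s_i\to s_i$ for every $i$.*

*(b) If also $\lambda_m/\sqrt{m\log m}\to\infty$, then $\{i:\hat s_i\ne0\}=I$ for all sufficiently large $m$.*

*In particular, $\lambda_m=m^{3/4}$ recovers both the signals and the directions.*

*Proof.* Since $N$ is fixed, (3.2) gives $\rho\to0$. Each $\mathbf a_i^H\mathbf n(t)/m$ is circular Gaussian with variance $\sigma^2/m$, so its modulus exceeds $\sigma\sqrt{2\log m/m}$ with probability at most $m^{-2}$. As $\sum_m NTm^{-2}<\infty$, the Borel–Cantelli lemma gives $w=O(\sqrt{\log m/m})$ almost surely.

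(a) Applying (4.1) to the largest error gives $D\le2(w+\rho D)+\tau$, which also holds when $D=0$. Hence, once $\rho\le1/4$,

$$D\le4w+2\tau\longrightarrow0. \tag{4.2}$$

(b) Now $w=o(\tau)$, so $D=O(\tau)$ by (4.2), and therefore $2(w+\rho D)=o(\tau)$. For large $m$ the second bound in (4.1) is negative, which forces $\hat s_i=d_i=0$ for every $i\notin I$. For $i\in I$ and large $m$ we have $\|\hat s_i\|\ge\|s_i\|-D>0$. □

Theorem 1 contains Theorem 8 of (Panahi 2010). It also gives an error bound, and an explicit parameter sequence which depends on neither the sources nor the noise level.

The key point of the proof is the sign of $\tau$ in (4.1). At a true direction, correcting the waveform may raise the penalty, but at most in proportion to the error removed. At a false direction, it lowers the penalty in exactly that proportion. When this saving outweighs the noise and the leakage, a false source cannot be part of a minimizer.

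Minimality entered only through $N$ comparisons, one for each grid point. The proof therefore applies unchanged to minimizers of (3.3) when each $z_i$ is confined to an arbitrary set containing $s_i$. An example is the set of sequences over a finite alphabet containing zero, where stationarity equations are not available.

The original proof imposes only $\lambda_m/m\to0$. By part (a), this suffices for the directions if the spectrum $\|\hat s_i\|$ is thresholded at a fixed level strictly between $0$ and $\min_{i\in I}\|s_i\|$. Without thresholding, some lower bound on $\lambda_m$ is necessary, as the following example shows.

**Example 1** Let $T=1$, $N=2$, $I=\{1\}$ and $\sigma>0$. Take a uniform linear array with electrical angles $0$ and $\pi$, so that $\mathbf a_1=(1,1,1,\dots)^T$ and $\mathbf a_2=(1,-1,1,\dots)^T$. Condition (3.2) holds, and for even $m$ the two vectors are orthogonal. The part of the cost which depends on $z_2$ is then

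$$m|z_2|^2-2\,\mathrm{Re}\big(\overline{z_2}\,\mathbf a_2^H\mathbf n\big)+\lambda_m|z_2|.$$

Its minimizer is zero exactly when $|\mathbf a_2^H\mathbf n|\le\lambda_m/2$. This has probability $1-\exp\big(-\lambda_m^2/(4m\sigma^2)\big)$, which tends to one only if $\lambda_m/\sqrt m\to\infty$ along the even integers. Thus the condition in (b) is within a factor $\sqrt{\log m}$ of what this example requires.

### 4.3 High SNR Consistency

We close the chapter with Theorem 9 of (Panahi 2010). Here the array is fixed, $T=1$, and $\mathbf x=\mathbf A\mathbf s+\mathbf n$, where $\mathbf A=[\mathbf a_1\ \dots\ \mathbf a_N]$ and $\mathbf s$ is supported on $I$. The estimate $\hat{\mathbf s}$ is any solution of

$$\min_{\mathbf z}\|\mathbf z\|_1\quad\text{subject to}\quad\|\mathbf A\mathbf z-\mathbf x\|_2\le\delta. \tag{4.3}$$

For an index set $J$ we write $\|\mathbf h\|_J=\sum_{i\in J}|h_i|$. The proof below is the minimum gain argument of (Chandrasekaran *et al.* 2012, Proposition 2.2), applied to the cone behind the null space condition of (Donoho and Huo 2001).

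**Theorem 2.** *Suppose that $\|\mathbf h\|_I<\|\mathbf h\|_{I^c}$ for every nonzero $\mathbf h$ with $\mathbf A\mathbf h=0$. Then there is $c>0$, depending only on $\mathbf A$ and $I$, such that whenever $\|\mathbf n\|_2\le\mu\le\delta$, every solution of (4.3) satisfies*

$$\|\hat{\mathbf s}-\mathbf s\|_1\le\frac{\delta+\mu}{c}.$$

*In particular, for any $\epsilon>0$ the choice $\mu=\delta=c\epsilon/2$ gives an error of at most $\epsilon$.*

*Proof.* The closed cone $K=\{\mathbf h:\|\mathbf h\|_{I^c}\le\|\mathbf h\|_I\}$ meets the null space of $\mathbf A$ only at zero. By compactness of $\{\mathbf h\in K:\|\mathbf h\|_1=1\}$, there is $c>0$ with $\|\mathbf A\mathbf h\|_2\ge c\|\mathbf h\|_1$ on $K$. Put $\mathbf d=\hat{\mathbf s}-\mathbf s$. Since $\mathbf s$ is feasible,

$$\|\mathbf s\|_1\ge\|\hat{\mathbf s}\|_1\ge\|\mathbf s\|_1-\|\mathbf d\|_I+\|\mathbf d\|_{I^c}.$$

Thus $\mathbf d\in K$, and $c\|\mathbf d\|_1\le\|\mathbf A\mathbf d\|_2\le\|\mathbf A\hat{\mathbf s}-\mathbf x\|_2+\|\mathbf n\|_2\le\delta+\mu$. □

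## 5 CONCLUSION

In this report we derived the large-array consistency of LASSO from a single comparison of costs. For sources on a fixed grid, a fixed number of snapshots, asymptotically orthogonal steering vectors and spatially white Gaussian noise, we found that:

- The estimated waveforms converge almost surely whenever $\lambda_m/m\to0$.
- If also $\lambda_m/\sqrt{m\log m}\to\infty$, then almost surely the estimated directions are exact for all large $m$, without thresholding.
- The condition $\lambda_m/m\to0$ alone does not guarantee exact directions without thresholding.

### 5.1 Suggestions For Future Work

Lemma 1 holds on every grid, but it bounds the error only when $\rho<1/2$. This leaves two questions:

- Can correcting a cluster of neighboring waveforms give an equally short analysis of grids finer than the beam width?
- Does a similar comparison work for sources between the grid points?
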